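# Implicit Parallelism along the Run: A Square-Root Law and a Sharp Mutation Threshold for Uniform Crossover on Flat Landscapes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gao showed that a population linear in the encoding length $l$ samples all $3^l$ schemata accurately, whatever the current population is. We ask how far this size can be reduced if only the populations met in an actual run are counted. We take uniform crossover, a random initial population and constant fitness. Without mutation, the expected maximal schema error in the worst generation has order exactly $l^{1/4}/\sqrt N$ for population sizes $N\ge\sqrt l\,(\ln l)^5$, and is bounded away from zero for $2\le N\le\sqrt l$. With mutation probability $p_m=l^{-\gamma}$, $0<\gamma<1$, this error drops from $1-o(1)$ to $o(1)$ as $Np_m$ crosses $(1-\gamma)/(2\gamma)$. The mutation-free lower bound $N=\Omega(\sqrt l)$ extends to proportional selection on OneMax and other functions of small relative dispersion.

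**Keywords:** Genetic algorithms, Population size, Sampling error, Implicit parallelism, Genetic drift, Pedigrees

## I. Introduction

A genetic algorithm (GA) on strings of length $l$ acts on $3^l$ schemata at once, a feature that Holland [2] called implicit parallelism. Gao [1] measured its cost through sampling errors. If

$$N\ge \frac{2}{\epsilon^2}\Big(l\ln 3+\ln\frac2\delta\Big),\tag{1}$$

then with probability $1-\delta$ the frequency of every schema in the next generation is within $\epsilon$ of its sampling probability. For schemata of order one, under a relative criterion, the same report obtains a size roughly proportional to $1/p_m$. It connects this with the experiments of Schaffer et al. [3] and calls for sharper bounds. Three matters remain open.

(1) These sizes are sufficient. No size is shown to be necessary.

(2) Bound (1) covers every population, including those that a run is very unlikely to meet.

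(3) A sufficient size that grows like $1/p_m$ does not prove an inverse relation between $N$ and $p_m$.

We address these matters by following the run. Our main example is uniform crossover with constant fitness, where no selection pressure masks the sampling error. Any problem-independent guarantee must cover this example. The table gives the results for large $l$ and fixed $\delta$. In the first three rows, $\epsilon$ and $\delta$ lie below an absolute constant. The constant $C$ may depend on the fixed parameters.

| $p_m$ | Accuracy | Necessary size | Sufficient size |
|---|---|---|---|
| $0$ | $\epsilon\le(\ln l)^{-5/2}$ | $c\sqrt l/\epsilon^2$ | $C\sqrt l/\epsilon^2$ |
| $0$ | fixed | $c\sqrt l$ | $C\sqrt l\,(\ln l)^2$ |
| $1/l$ | fixed | $l/\ln l$ | $3l\ln\ln l/\ln l$ |
| $l^{-\gamma}$, $0<\gamma<1$ | fixed | $(1-o(1))\frac{1-\gamma}{2\gamma p_m}$ | $(1+o(1))\frac{1-\gamma}{2\gamma p_m}$ |

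The first two rows say:

> *For the mutation-free GA with uniform crossover on a flat landscape, the linear size (1) can be reduced to the square root of the encoding length, up to logarithms, and no further.*

The intuition is as follows. After about $N$ generations, roughly $l/d$ surviving alleles have frequency below $1/d$. If $d$ such alleles lie in different individuals, the schemata excluding them accumulate an error of order $\sqrt{d/N}$. The two counts balance at $d=\sqrt l$. The difficulty is that all genes share the same parents, and this dependence must be controlled over exponentially many schemata.

Earlier work mostly concerns individual genes or optimization time. Harik et al. [4] obtain a square-root sizing rule from a different mechanism, noisy decisions between building blocks. Leung, Gao and Xu [5] study allele loss through the smallest schema containing the population, an idea used in Lemma 3.3. Oliveto and Witt [6] prove exponential running time on OneMax for populations up to almost $l^{1/4}$. Doerr and Zheng [7] quantify drift in algorithms that sample genes independently. Rabani, Rabinovich and Sinclair [8] show that crossover leads to a product distribution, but their finite-population comparison needs more than $l$ individuals. We know of no earlier matching bounds for the error over all schemata along a run.

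Several ingredients are classical. Lemmas B.1 and B.2 are finite-population forms of Wright's frequency distributions [9], and the genealogy length $2N\ln n$ in Lemma B.3 goes back to Watterson [10]. Conditioning on the pedigree, ancestral weights and their rapid mixing appear in [11]–[13]. Lemma 3.2 uses the second-moment method for directed polymers [14].

Section II defines the criterion. Section III proves a general error bound and then treats the cases without and with mutation. Section IV lists what remains open. The appendices contain standard inequalities and three estimates for a single gene.

## II. Genetic Algorithms, Pedigrees and a Sampling Error Criterion along the Run

Let $l\ge3$, $N\ge2$ and $0\le p_m\le1/2$. From now on, $c$ and $C$ denote positive absolute constants that may change from line to line.

We use the canonical GA of [1] with uniform crossover. The initial population $\vec X(0)$ has independent uniform bits. Given $\vec X(k)=(X_1(k),\dots,X_N(k))$, the $N$ children are generated independently as follows.

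Step 1: Fill two parent slots independently, with probabilities proportional to the fitness $f>0$.

Step 2: Copy each gene from one of the two slots, chosen by an independent fair coin.

Step 3: Flip each gene independently with probability $p_m$.

**The fitness is constant everywhere except in Corollary 3.4.**

For a schema $\mathcal L$, let $\nu_k(\mathcal L)$ be its frequency in $\vec X(k)$. Let $\mu_k(\mathcal L)$ be the conditional probability that a child of $\vec X(k)$ belongs to it.

**Definition 2.1** The sampling error at generation $k$ is

$$\mathcal E_k=\max_{\mathcal L}|\nu_{k+1}(\mathcal L)-\mu_k(\mathcal L)|,$$

where the maximum is over all schemata. The size $N$ is *$(\epsilon,\delta)$-effective along the run* if $P\{\mathcal E_k\ge\epsilon\}<\delta$ for every $k\ge0$.

**Remark 2.1:** Weak effectiveness in [1] requires the same inequality conditionally on every value of $\vec X(k)$. Our requirement is weaker, so our lower bounds apply to that criterion too. Both criteria concern one generation at a time.

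An *allele* is a position together with a bit value. For a set $T$ of alleles at distinct positions, let $\mathcal L_T$ consist of the strings carrying no allele of $T$. These sets are exactly the schemata.

The *pedigree* records all parent choices. Given the pedigree, the $l$ positions are independent and identically distributed. The *lineage* of a gene is the backward path of individuals from which it was copied. We may realize mutation by replacing a gene, with probability $2p_m$, by a fresh fair bit.

Let $x_k$ be the frequency of a fixed allele in $\vec X(k)$, and put $x_{-1}=1/2$. Given the past,

$$Nx_{k+1}\sim \mathrm{Bin}\big(N,\;p_m+(1-2p_m)x_k\big),\qquad k\ge-1.\tag{2}$$

Finally, put $\Lambda=\ln(lN)$ and $r=\lceil5\log_2(lN)\rceil$.

**Definition 2.2** An allele is *dead* at generation $k$ if $p_m=0$, $k\ge r$ and it is absent from $\vec X(k-r)$. Otherwise it is *live*.

## III. Bounds on the Population Size and the Limits of Implicit Parallelism

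We first show that the error over all schemata is controlled by the distribution of one allele frequency. This requires two properties of the pedigree.

Fix $k$. Given the pedigree, let $P_{i,u}$ be the distribution of the individual in generation $u\le k$ visited by a lineage from $X_i(k)$. Put $w_u=\sum_iP_{i,u}$, a vector whose entries average to 1.

**Lemma 3.1** With probability at least $1-C\Lambda/N$, both of the following hold.

(a) $w_u(i)\le4\Lambda$ for all $i$ and $\max(0,k-r)\le u\le k$.

(b) If $k\ge r$, then $\|P_{i,k-r}-w_{k-r}/N\|_1\le1/l$ for all $i$.

Proof. One backward step transforms a vector $v$ by sending two masses $v(j)/2$ from each $j$ to independent uniform individuals. If $v$ sums to zero, this multiplies the expected squared Euclidean norm by $(1-1/N)/2$. The norm in (b) therefore has mean at most $\sqrt N\,2^{-r/2}$. So (b) fails with probability at most $lN^{3/2}2^{-r/2}\le1/N$.

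For (a), let $G_u=N^{-1}\sum_ie^{w_u(i)/4}$, so that $G_k<3/2$. Condition on $w_u$ with $G_u\le3/2$. For $z>0$,

$$E\,e^{zw_{u-1}(i)}=\prod_j\Big(1+\frac{e^{zw_u(j)/2}-1}{N}\Big)^2\le\exp\Big(\frac2N\sum_j\big(e^{zw_u(j)/2}-1\big)\Big).$$

For $z=1/2$ this is at most $e$. For $z=1/4$ it is at most $e^{3/8}<1.46$, because $e^{y/2}-1\le y/2+(e^y-1-y)/4$ for $y\ge0$.

The summands of $G_{u-1}$ have nonpositive covariances, by the analogous product formula and $1+2y\le(1+y)^2$. Thus $\mathrm{Var}\,G_{u-1}\le e/N$, and $P\{G_{u-1}>3/2\}\le C/N$. A union bound over at most $r$ steps gives $w_u(i)\le4\ln(3N/2)\le4\Lambda$ throughout. Q.E.D.

**Theorem 3.1** Let $k\ge0$ and $d,\lambda\ge1$. For a fixed allele, put

$$h=\frac1N\Big(d+2l\,E\big[\mathbf 1_{\{\text{live at }k\}}\,e^{-dx_k}\big]\Big).$$

Then

$$E\,\mathcal E_k\le C\big(\sqrt h+e^{-\lambda}+\lambda^2\Lambda^2h\big).\tag{3}$$

Proof. Let $\mathcal G$ be generated by the pedigree up to generation $k$ and, if $k\ge r$, by $\vec X(k-r)$. We condition on $\mathcal G$ and assume (a) and (b). Since $h\ge1/N$, the excluded event is absorbed in (3).

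Let $q_{ia}$ be the conditional probability that $X_i(k)$ carries allele $a$. Write $q_a=N^{-1}\sum_iq_{ia}$ and $q(T)=\sum_{a\in T}q_a$. We have $|q_{ia}-q_a|\le1/l$. For $k\ge r$ this follows from (b), and for $k<r$ all these probabilities equal $1/2$.

Deleting dead alleles from $T$ changes neither $\mu_k(\mathcal L_T)$ nor $\nu_{k+1}(\mathcal L_T)$. We therefore consider only sets of live alleles.

*One schema.* Fix $T$ with $q(T)\le4\lambda$. Let $Z_i$ count the alleles of $T$ carried by $X_i(k)$, and put

$$Z=\sum_iZ_i,\qquad F=\sum_ie^{-Z_i/4}.$$

A child receives an allele with probability at least one quarter of the number of its parent slots carrying it. Hence

$$\mu_k(\mathcal L_T)\le(F/N)^2.\tag{4}$$

Conditional independence of the positions and $1-e^{-1/4}\ge1/5$ give

$$E[F\mid\mathcal G]\le Ne^{(1-q(T))/5}.\tag{5}$$

Let $\xi_{uia}$ indicate that $X_i(u)$ carries $a\in T$. Reveal these indicators one at a time, in increasing order of $u$, for $\max(0,k-r+1)\le u\le k$. Given the earlier generations, those of generation $u$ are independent, with means $\pi_{uia}$, say.

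Put $\tilde w_u=(1-2p_m)^{k-u}w_u$. After generation $u$ is revealed, the conditional mean of $Z$ is

$$M_u=b_u+\sum_{i,a}\tilde w_u(i)\,\xi_{uia}$$

for a constant $b_u\ge0$. Before anything is revealed, this mean is $Nq(T)\le B:=4\lambda N$.

Change one $\xi_{uia}$ from 0 to 1, and use the same crossover coins and replacements afterwards. Every $Z_j$ can only increase, and $Z$ increases by $\tilde w_u(i)$ in expectation. The conditional mean of $F$ thus changes by at most $\tilde w_u(i)$. Consequently, the Doob martingales of both $Z$ and $F$ have increments bounded by $W:=4\Lambda$. For each of them, the conditional variances within generation $u$ sum to at most

$$\sum_{i,a}\pi_{uia}\tilde w_u(i)^2\le WM_{u-1}.$$

If some $M_u$ exceeds $2B$, then at the first such generation the martingale of $Z$ has risen by $B$, with accumulated variance at most $2rWB$. Otherwise the martingale of $F$ has total variance at most $2rWB$. Two applications of Lemma A.1 give

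$$P\{F>E[F\mid\mathcal G]+t\mid\mathcal G\}\le2\exp\Big(-\frac{t^2}{5rWB}\Big)\tag{6}$$

for $0<t\le B$. For $t>B$ this is trivial, since $F\le N$.

*All schemata.* Define

$$H=d+\sum_{a\text{ live}}e^{-dq_a},\qquad \kappa(T)=H(1+q(T)).$$

Since $\sum_Te^{-dq(T)}\le\prod_{a\text{ live}}(1+e^{-dq_a})\le e^H$, we have $\sum_Te^{-\kappa(T)}\le1$. As $\kappa(T)\ge1$, it follows that $\sum_Te^{-y\kappa(T)}\le e^{1-y}$ for $y\ge1$.

Apply (4)–(6), and apply Lemma A.2 to the independent children of $\vec X(k)$. With conditional probability at least $1-4e^{1-y}$, every $T$ with $q(T)\le4\lambda$ satisfies

$$\sqrt{\mu_k(\mathcal L_T)}\le e^{(1-q(T))/5}+C\lambda\Lambda\sqrt{yH/N},\tag{7}$$

$$|\nu_{k+1}(\mathcal L_T)-\mu_k(\mathcal L_T)|\le\sqrt{\frac{2\mu_k(\mathcal L_T)\,y\kappa(T)}N}+\frac{y\kappa(T)}N.\tag{8}$$

Because $e^{-q/5}\sqrt{1+q}$ is bounded, (7) shows that the right side of (8) is at most $C(\sqrt{yH/N}+\lambda^2\Lambda^2yH/N)$.

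If $q(T)>4\lambda$, choose $T'\subset T$ with $3\lambda<q(T')\le4\lambda$. Then $\mathcal L_T\subset\mathcal L_{T'}$, so (7) and (8) for $T'$ bound both the frequency and the probability of $\mathcal L_T$. On the same event, therefore,

$$\mathcal E_k\le C\big(\sqrt{yH/N}+e^{-\lambda}+\lambda^2\Lambda^2yH/N\big).$$

Integrate over $y$ and then over $\mathcal G$. Since $q_a$ is the conditional mean of the frequency of $a$, Jensen's inequality gives $E\,H\le Nh$ and $E\sqrt H\le\sqrt{Nh}$. Q.E.D.

**Corollary 3.1** Let $p_m=0$. For all $k\ge0$ and $\lambda\ge1$,

$$E\,\mathcal E_k\le C\Big(\frac{l^{1/4}}{\sqrt N}+e^{-\lambda}+\lambda^2\Lambda^2\frac{\sqrt l}N\Big).\tag{9}$$

Proof. Take $d=\sqrt l$. We may assume $d\le N/r$, since otherwise the last term makes (9) trivial. For $k\ge r$, inequality (14) of Appendix B and $1-e^{-\phi}\ge\phi/(1+\phi)$ give

$$E[e^{-dx_k}\mid x_{k-r}]\le\exp\Big(-\frac{Nx_{k-r}}{N/d+r}\Big)\le e^{-dx_{k-r}/2}.$$

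By Lemma B.1, the expectation in the definition of $h$ is at most $4/d$. For $k<r$, the same iteration down to $x_{-1}=1/2$ bounds it by $e^{-d/4}\le4/d$. Thus $h\le9\sqrt l/N$. Q.E.D.

For the lower bound we need rare alleles to be spread over many individuals. An average over pedigrees cannot show this. The next lemma gives an estimate that holds for a fixed fraction of them.

**Lemma 3.2** Let $p_m=0$ and $2\le n\le N/4$. Generate children $Y,Y_1,\dots,Y_n$ of $\vec X(N-1)$ independently, and include their parents in the pedigree. Let $\rho$ be the probability, given the pedigree, that $Y$ differs from all of $Y_1,\dots,Y_n$ at a fixed position. Then $P\{\rho\ge c/n^2\}\ge c$.

Proof. Let $\mathcal H$ record the lineages of $Y_1,\dots,Y_n$ at this position. Let $D_u$ be the number of individuals that they occupy $u$ steps back. Step $N$ is the initial generation. Given $\mathcal H$, the choices of all individuals off these lineages retain their original independent laws.

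Let $Q$ be the probability, given $\mathcal H$ and the pedigree, that the lineage of $Y$ avoids all these lineages. Independence of the initial bits gives

$$\rho=E[Q\,2^{-D_N}\mid\text{pedigree}].\tag{10}$$

Put $s_u=1-D_u/N\ge3/4$ and $R_u=s_1\cdots s_u$. Then $E[Q\mid\mathcal H]=R_N$.

For the second moment, run two lineages from $Y$ on the same pedigree with independent crossover coins. Given $\mathcal H$, let $\beta_uR_u^2$ be the probability that both avoid the recorded lineages for $u$ steps. Let $\alpha_uR_u^2$ be the probability that they do so and are together at step $u$.

Lineages that are together use the same slot with probability $1/2$. In every other case, their next positions are independent and uniform. Hence $\alpha_0=\beta_0=1$ and

$$\beta_{u+1}=\beta_u+\frac{\alpha_u}2\Big(\frac1{s_{u+1}}-1\Big)\le\beta_u+\frac{\alpha_u}6,$$

$$\alpha_{u+1}\le\frac{\alpha_u}{2s_{u+1}}+\frac{\beta_u}{Ns_{u+1}}\le\frac{2\alpha_u}3+\frac{4\beta_u}{3N}.$$

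So $\beta_u+\alpha_u/2$ grows by a factor of at most $1+2/(3N)$ per step, and $\beta_N\le\frac32e^{2/3}<3$. Thus $E[Q^2\mid\mathcal H]\le3R_N^2$. The Paley–Zygmund inequality gives $P\{Q\ge R_N/2\mid\mathcal H\}\ge1/12$.

By Lemma B.3 and Markov's inequality, with probability at least $1/2$ we have both $D_N\le C$ and

$$R_N\ge\exp\Big(-\sum_{u=1}^N\frac{D_u}N-\sum_{u=1}^N\frac{D_u^2}{N^2}\Big)\ge\frac c{n^2}.$$

The event $Q\,2^{-D_N}\ge c/n^2$ therefore has probability at least $1/24$. With probability at least $1/48$, its conditional probability given the pedigree is at least $1/48$. Now apply (10). Q.E.D.

**Theorem 3.2** There is an absolute constant $c_0>0$ such that, for $p_m=0$ and all $N\ge2$,

$$P\Big\{\mathcal E_{N-1}\ge c_0\min\Big(1,\frac{l^{1/4}}{\sqrt N}\Big)\Big\}\ge c_0.\tag{11}$$

Proof. For $N<8$, the event $x_{N-1}=1/N$, $x_N=0$ has probability bounded below and gives an error of at least $1/N$. Let $N\ge8$, $k=N-1$ and

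$$d=\min(\lfloor\sqrt l\rfloor,\lfloor N/4\rfloor-1).$$

*Finding rare alleles.* Generate auxiliary children $Y,Y',Y_1,\dots,Y_d$ of $\vec X(k)$. At a fixed position, consider two disjoint events:

- $Y$ differs from all of $Y',Y_1,\dots,Y_d$;
- $Y'$ differs from all of $Y_1,\dots,Y_d$.

Let $\rho$ and $\rho'$ be their probabilities given the pedigree. Lemma B.1 gives $E(\rho+\rho')\le4/d^2$. Together with Lemma 3.2, this yields a constant $C_1\ge1$ such that, with probability at least $c$,

$$\rho\ge c/d^2\quad\text{and}\quad\rho+\rho'\le C_1/d^2.$$

Put $l'=\lceil d^2/(2C_1)\rceil\le d^2\le l$. Let $T$ consist of the alleles at the first $l'$ positions that none of $Y_1,\dots,Y_d$ carries. For $a\in T$, let $\pi_a$ be the probability, given $\vec X(k)$ and $T$, that $a$ is the only allele of $T$ in $Y$ and that $Y'$ has none.

Independence of the positions given the pedigree, followed by Bernoulli's inequality, shows that

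$$E\sum_{a\in T}\pi_a=E\big[l'\rho(1-\rho-\rho')^{l'-1}\big]\ge c.$$

Lemma B.1 and $x(1-x)^{\lfloor d/2\rfloor}\le2/d$ give

$$E\sum_{a\in T}\pi_a^2\le2l'E[x_k^2(1-x_k)^d]\le16/d.$$

Hence, for a large constant $C_2$, the variable

$$G=\sum_{a\in T}\pi_a\mathbf 1_{\{\pi_a\le C_2/d\}}$$

has mean at least $c$. Since $0\le G\le1$, we get $P\{G\ge c\}\ge c$.

*Constructing the schema.* Condition on $\vec X(k)$ and $T$, and write $m=E[\mathcal E_k\mid\vec X(k)]$. Take independent children $U_i,U_i'$ and independent fair signs $\sigma_i$, $1\le i\le N$. By the triangle inequality and symmetry,

$$2Nm\ge E\max_{\mathcal L}\sum_i\sigma_i\big(\mathbf 1_{\mathcal L}(U_i)-\mathbf 1_{\mathcal L}(U_i')\big).$$

Let $I_a$ be the set of indices $i$ such that $a$ is the only allele of $T$ in $U_i$ and $U_i'$ has none. These sets are disjoint, and $|I_a|\sim\mathrm{Bin}(N,\pi_a)$. Choose the schema $\mathcal L_{T^-}$, where

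$$T^-=\Big\{a\in T:\sum_{i\in I_a}\sigma_i<0\Big\}.$$

Indices outside the sets $I_a$ contribute zero in expectation, because their signs do not affect $T^-$. Each $I_a$ contributes the negative part of its sign sum, whose mean over the signs is at least $c\sqrt{|I_a|}$. By Hölder's inequality,

$$E\sqrt{|I_a|}\ge\frac{(E|I_a|)^{3/2}}{(E|I_a|^2)^{1/2}}\ge\frac{N\pi_a}{\sqrt{1+N\pi_a}}.$$

Therefore $m\ge cG\sqrt{d/N}$, and so $m\ge c\sqrt{d/N}$ with probability at least $c$.

Changing one child changes $\mathcal E_k$ by at most $1/N$, so its variance given $\vec X(k)$ is at most $1/N$. On the event just obtained, the Paley–Zygmund inequality gives $\mathcal E_k\ge m/2$ with conditional probability at least $c$. Finally, $d\ge c\min(\sqrt l,N)$. Q.E.D.

**Corollary 3.2** Let $p_m=0$.

(i) For $N\ge\sqrt l\,(\ln l)^5$,

$$c\,\frac{l^{1/4}}{\sqrt N}\le\sup_kE\,\mathcal E_k\le C\,\frac{l^{1/4}}{\sqrt N}.$$

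(ii) For $\epsilon,\delta\le c_0$, every size that is $(\epsilon,\delta)$-effective along the run exceeds $c_0^2\sqrt l/\epsilon^2$.

(iii) Every $N\ge\sqrt l\,\max\{(\ln l)^5,C(\epsilon\delta)^{-2}\}$ is $(\epsilon,\delta)$-effective along the run. So is every $N\ge K\sqrt l\,(\ln l)^2$, where $K$ depends only on $\epsilon$ and $\delta$.

Proof. The lower bounds follow from (11). Put $g=\sqrt l/N$, so that $\Lambda=\frac32\ln l+\ln(1/g)$. In (i) we have $\Lambda\le Cg^{-1/5}$, and $\lambda=1+\ln(1/g)$ makes every term of (9) $O(\sqrt g)$. Markov's inequality then gives the first claim of (iii). For the second, choose $\lambda$ in terms of $\epsilon\delta$, and note that $\Lambda^2g\to0$ uniformly as $K\to\infty$. Q.E.D.

We now allow mutation. A position at which the whole next generation agrees then has a positive chance of differing in a further child. Many such positions together force a large error.

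**Lemma 3.3** Let $p_m>0$, $k\ge N-1$, $y\ge2$ and

$$J=\frac l4\,2^{-y}(1-p_m)^{N(2\ln N+y)}.$$

Then

$$P\{\mathcal E_k\ge1-e^{-p_mJ}\}\ge1-C/y-2/J.$$

Proof. At each position, trace the $N$ genes of generation $k+1$ backwards, and let $D_u$ count their ancestors $u$ steps back. Call the position *good* if

$$\sum_{u=0}^{N-1}D_u\le N(2\ln N+y)\quad\text{and}\quad D_N\le y.$$

By Lemma B.3, a position is good with probability at least $1-C/y$. By Markov's inequality, at least half of the positions are good with probability at least $1-C/y$.

Condition on all parents and crossover coins. The positions are then independent. At a good position, the $D_N$ ancestors all carry 0 with probability at least $2^{-y}$, because each is a copy of an initial or replacement fair bit. Independently, no mutation occurs on the lineages below them with probability at least $(1-p_m)^{N(2\ln N+y)}$.

If half of the positions are good, the number of all-zero positions in generation $k+1$ thus has conditional mean at least $2J$. By Chebyshev's inequality, it is at least $J$ except with probability $2/J$. The schema that fixes zeros at these positions has frequency 1 and sampling probability at most $(1-p_m)^J$. Q.E.D.

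**Remark 3.1:** This proof does not use independence of the crossover coins between positions. Lemma 3.3 therefore also holds for one-point and multi-point crossover.

**Theorem 3.3** Fix $\gamma,\eta\in(0,1)$, and let

$$p_m=l^{-\gamma},\qquad N^*=\frac{1-\gamma}{2\gamma\,p_m}.\tag{12}$$

As $l\to\infty$:

(i) $E\,\mathcal E_k\to1$ uniformly over $2\le N\le(1-\eta)N^*$ and $k\ge N-1$;

(ii) $E\,\mathcal E_k\to0$ uniformly over $N\ge(1+\eta)N^*$ and $k\ge0$.

Proof. (i) Take $y=\sqrt{\ln l}$ in Lemma 3.3. We have $\ln N\le\gamma\ln l+O(1)$ and $2Np_m\le(1-\eta)(1-\gamma)/\gamma$. Hence

$$p_mJ\ge l^{\,1-\gamma-(1-\eta)(1-\gamma)-o(1)}=l^{\,\eta(1-\gamma)-o(1)}\to\infty.$$

(ii) For $N>l^2$, use Gao's bound (1). For $N\le l^2$, choose $0<\zeta<\gamma$ with $(1+\eta)(1-\zeta/\gamma)>1$, and take $d=Nl^{-\zeta}$ in Theorem 3.1. By Lemma B.2,

$$h\le l^{-\zeta}+\frac{2l}N\big(Cl^{\zeta-\gamma}\big)^{2Np_m}\le l^{-\zeta}+O\big(l^{(1-\gamma)[1-(1+\eta)(1-\zeta/\gamma)]}\big).$$

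Both exponents are negative. With $\lambda=\ln l$, the right side of (3) tends to zero. Q.E.D.

In this example, then, the inverse relation between population size and mutation probability is both necessary and sufficient. Its constant does not depend on $\epsilon$ or $\delta$. For instance, at $p_m=l^{-1/2}$ the threshold is $\sqrt l/2$.

**Corollary 3.3** Let $p_m=1/l$. For large $l$ and $2\le N\le l/\ln l$, we have $P\{\mathcal E_{N-1}\ge c\}\ge1/2$. For $N\ge3l\ln\ln l/\ln l$, we have $\sup_kE\,\mathcal E_k\to0$ as $l\to\infty$.

Proof. For the first claim, take $y$ to be a large constant in Lemma 3.3, which gives $p_mJ\ge c$. For the second, we may again assume $N\le l^2$. With $d=N(\ln l)^{-3}$, Lemma B.2 gives $h\le(\ln l)^{-3}+(\ln l)^{-5+o(1)}$. Apply (3) with $\lambda=(\ln l)^{1/4}$. Q.E.D.

Finally, we carry the lower bounds over to non-constant fitness. For a uniform random string $X$, put

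$$\Delta(f)=\ln Ef(X)-E\ln f(X).$$

Binomial concentration gives $\Delta(f)=O(1/l)$ for $f=1+\mathrm{OneMax}$. By the bounded differences inequality [18], the same holds whenever one bit flip changes $\ln f$ by $O(1/l)$.

**Corollary 3.4** Consider proportional selection on a positive function $f$.

(i) If $p_m=0$, no size $2\le N\le\min\{\sqrt l,\;c/\sqrt{\Delta(f)}\}$ is $(c_0/2,c_0/2)$-effective along the run.

(ii) If $\Delta(f)=O(1/l)$ and $\gamma<1/2$, Theorem 3.3(i) holds at $k=N-1$.

Proof. Under constant fitness, every individual is uniformly distributed. The relative entropy of uniform selection with respect to proportional selection is

$$\ln\Big(\frac1N\sum_if(X_i)\Big)-\frac1N\sum_i\ln f(X_i).$$

By Jensen's inequality, its mean under constant fitness is at most $\Delta=\Delta(f)$.

The first $N$ steps involve $2N^2$ parent choices. By the chain rule and Pinsker's inequality, the laws of the two runs up to generation $N$ differ by at most $N\sqrt\Delta$ in total variation. Likewise, the two sampling distributions at $\vec X(N-1)$ differ in total variation by at most $\sqrt\Delta$ on average. Hence, for $t>0$,

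$$P_f\{\mathcal E_{N-1}\ge\epsilon-t\}\ge P_{\rm flat}\{\mathcal E_{N-1}\ge\epsilon\}-\sqrt\Delta/t-N\sqrt\Delta.\tag{13}$$

For (i), use Theorem 3.2 with $\epsilon=c_0$ and $t=c_0/2$. For (ii), use Theorem 3.3 and $N\sqrt\Delta\to0$. Q.E.D.

## IV. Conclusion and Future Directions

For uniform crossover on a flat landscape, the population needed to sample all schemata is governed by the rare alleles that the run itself creates. This gives a square-root law without mutation, and a sharp threshold for $Np_m$ when $p_m=l^{-\gamma}$ with $0<\gamma<1$.

At fixed accuracy, our bounds leave a factor $(\ln l)^2$ for $p_m=0$ and a factor $\ln\ln l$ for $p_m=1/l$. The upper bounds assume constant fitness, and the lower bounds allow only weak selection. The mutation-free case with one-point crossover is also open. Linked genes share their lineages there, so a much smaller population might suffice.

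## Appendices

### Appendix A. Probabilistic inequalities

**Lemma A.1 (Freedman [15])** Let $(S_n)$ be a martingale with $S_0=0$, increments at most $W$, and accumulated conditional variance $V_n$. For $t,v>0$,

$$P\{S_n\ge t\text{ and }V_n\le v\text{ for some }n\}\le\exp\Big(-\frac{t^2}{2v+2Wt/3}\Big).$$

**Lemma A.2 (Bernstein; see [18])** If $N\nu\sim\mathrm{Bin}(N,\mu)$ and $z>0$, then

$$P\{|\nu-\mu|>\sqrt{2\mu z/N}+z/N\}\le2e^{-z}.$$

**Lemma A.3 (Reimer [16])** In a finite product probability space, the probability that events $A$ and $B$ are certified by disjoint sets of coordinates is at most $P(A)P(B)$.

We also use three standard facts (see [18]):

- Paley–Zygmund: $P\{\xi\ge E\xi/2\}\ge(E\xi)^2/(4E\xi^2)$ for $\xi\ge0$.
- Efron–Stein: a function of $N$ independent variables, each of which can change it by at most $b$, has variance at most $Nb^2/2$.
- Pinsker: total variation distance is at most the square root of half the relative entropy.

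### Appendix B. Three estimates for a single gene

**Lemma B.1** Let $p_m=0$. For all $k\ge-1$, integers $n\ge1$ and reals $z>0$,

$$E[x_k(1-x_k)^n]\le\frac1{n(n+1)},\qquad E[\mathbf 1_{\{x_k>0\}}e^{-zx_k}]\le\frac2z.$$

Proof. Call the first expectation $g_k(n)$. Its bound holds for $k=-1$. Draw $n+1$ individuals with replacement from generation $k+1$, and ask that only the last draw carry the allele. Classifying by the number $j$ of distinct individuals among the first $n$ gives

$$g_{k+1}(n)=\sum_{j=1}^n S(n,j)\frac{(N)_{j+1}}{N^{n+1}}\,g_k(j).$$

Here $S(n,j)$ is a Stirling number of the second kind, and $(N)_j$ is a falling factorial.

Since $2^i-2\ge i(i-1)$ for $i\ge1$, the series $(e^t-1)^2$ dominates $t^2e^t$ coefficientwise. Thus $(e^t-1)^{j+1}$ dominates $\frac{t^2}j\frac{d}{dt}(e^t-1)^j$. Comparing the coefficients of $t^{n+1}$ yields

$$\frac{S(n,j)}{j(j+1)}\le\frac{S(n+1,j+1)}{n(n+1)}.$$

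As $\sum_iS(n+1,i)(N)_i=N^{n+1}$, the first bound follows by induction on $k$.

Summing it over exponents at least $n$ gives $E[\mathbf 1_{\{x_k>0\}}(1-x_k)^n]\le1/n$. This expectation is therefore at most $2/(n+1)$ for all $n\ge0$. Averaging over a Poisson variable $n$ with mean $z$ gives the second bound. Q.E.D.

For any $p_m$ and $\phi\ge0$, equation (2) implies

$$E[e^{-\phi Nx_{k+1}}\mid x_k]\le\exp\big(-N(1-e^{-\phi})(p_m+(1-2p_m)x_k)\big).\tag{14}$$

**Lemma B.2** For $0<p_m\le1/4$, $0<\phi\le1$ and $k\ge0$,

$$E\,e^{-\phi Nx_k}\le(Cp_m/\phi)^{2Np_m}.$$

Proof. Put $\phi_0=\phi$, $\psi_u=1-e^{-\phi_u}$ and $\phi_{u+1}=(1-2p_m)\psi_u$. Iterating (14) down to $x_{-1}=1/2$ gives

$$E\,e^{-\phi Nx_k}\le\exp\Big(-Np_m\sum_{u=0}^k\psi_u-\frac{N\phi_{k+1}}2\Big)\le\exp\Big(-Np_m\sum_{u\ge0}\psi_u\Big),$$

because $\sum_{u>k}\psi_u\le\phi_{k+1}/(2p_m)$. We use the elementary bounds

$$te^{-t/2}\le1-e^{-t}\le\frac t{1+t/2},\qquad t\ge0.\tag{15}$$

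For $j=\lceil1/p_m\rceil$ they give

$$\phi(1-2p_m)^j\exp\Big(-\frac12\sum_{u<j}\phi_u\Big)\le\phi_j\le\frac2j\le2p_m.$$

Since $(1-2p_m)^j\ge c$ and $\sum_u\psi_u\ge\sum_u\phi_u-1$, we obtain $\exp(-\frac12\sum_u\psi_u)\le Cp_m/\phi$. Q.E.D.

**Lemma B.3** Trace the lineages of $n$ distinct individuals, $2\le n\le N$, backwards for $N$ steps at one position. Let $D_u$ count the ancestors at step $u$. Then

$$E\Big(\sum_{u=1}^ND_u-2N\ln n\Big)_+\le CN,\qquad E\sum_{u=1}^ND_u^2\le CN^2,\qquad E\,D_N\le3.$$

Proof. Distinct individuals copy this gene from independent uniform parents. Using $1-1/N\ge e^{-1/(N-1)}$ and (15),

$$E[D_{u+1}-1\mid D_u=y+1]=(N-1)\big(1-(1-1/N)^y\big)\le\frac y{1+y/(2N)}.$$

The right side is increasing and concave in $y$. Hence

$$E\,D_u\le1+e_u,\qquad e_u=\Big(\frac1n+\frac u{2N}\Big)^{-1}.$$

In particular, $E\,D_u\le3N/u$ for $1\le u\le N$.

Two different ancestors at step $u$ are reached by disjoint paths. By Lemma A.3, the events of being an ancestor are pairwise negatively correlated, a known property of coalescing walks [17]. Thus $\mathrm{Var}\,D_u\le E\,D_u$, which gives

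$$E\,D_u^2\le18N^2/u^2,\qquad E(D_u-e_u)_+\le1+\sqrt{3N/u}.$$

Sum over $u$, and use $\sum_{u=1}^Ne_u\le2N\ln(1+n/2)\le2N\ln n$. Q.E.D.
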